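\documentclass[11pt, a4paper]{article}

\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2cm, right=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PosSLP}{\mathrm{PosSLP}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{\textbf{Calmness Modulus of Convex Quadratic Systems: Lower Bounds for Exact Formulas via Arithmetic Circuits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

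\begin{document}

\maketitle

\begin{abstract}
\noindent We study how expensive an exact formula for the calmness modulus must be for $m$ active convex quadratic constraints in $\R^n$. We assume right-hand side perturbations, the Euclidean norm on the variables and the Slater condition. The \emph{defect} of the system is the least $\delta\ge0$ such that any $n-\delta$ or fewer nominal gradients are linearly independent.

\noindent First, for rational data with $m-n$ bounded above, computing the modulus takes polynomial time if $\delta=0$, is polynomial-time equivalent to $\PosSLP$ (the sign problem for integers given by arithmetic circuits) if $\delta=1$, and is NP-hard for each fixed $\delta\ge2$.

\noindent Second, for $\delta=1$, an exact formula based on polynomial sign tests in the Hessian entries needs degree at least $2^{\lfloor n/2\rfloor-1}$ in the worst case, and degree $2^n$ suffices.

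\noindent Third, for arbitrary defect and rational input of length $L$, time $L^{O(m)}$ suffices, and an exponent linear in $m$ is necessary under the Exponential Time Hypothesis.

\noindent The lower bounds hold for separable strongly convex constraints and for approximation within any constant factor. We also show that a recently proposed second-order formula fails in the plane, and give a correct formula for $\delta\le1$.
\end{abstract}

\noindent \textbf{Keywords:} Calmness modulus, Convex quadratic inequalities, Arithmetic circuits, Lower bounds.
\medskip

\noindent \textbf{Mathematics Subject Classification (2020):} 90C31, 49K40, 90C25, 68Q17.

\section{Introduction}

The calmness modulus of a constraint system is the best asymptotic constant in the error bound around a feasible point. It is the local counterpart of Hoffman's constant \cite{Hoffman52}, and its usefulness depends on how easily it can be evaluated from the data at that point. For finitely many convex inequalities with perturbed right-hand sides, the closest earlier results are the following.
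\begin{itemize}
\item C\'anovas, L\'opez, Parra and Toledo \cite{Canovas14} give an exact formula for linear systems. It is a maximum over index sets, each recognized by a linear feasibility test.
\item C\'anovas, Henrion, L\'opez and Parra \cite{Canovas16}, Li, Meng and Yang \cite{LMY18}, and Eberhard, Roshchina and Sang \cite{Eberhard17} obtain first-order estimates for smooth systems. These need not be exact.
\item Camacho \cite{Camacho26} shows that the estimates are exact when the origin is interior to the convex hull of the active gradients. For the general case, that paper proposes to filter the index sets by comparing Hessians along critical rays.
\end{itemize}

The general formula \cite[Theorem 3.5]{Camacho26} is not correct as stated. After one coefficient in the example of that paper is changed, the modulus is $3$ and the formula returns $2$ (Subsection \ref{sub: example}). One may hope that a better filter repairs it. We determine what a repair has to cost in a very favourable setting: convex quadratic constraints with a Slater point, for which gradients and Hessians are the complete data.

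A decisive parameter is the \emph{defect} $\delta$, which measures how far the $m$ active gradients are from general position in $\R^n$ (Definition \ref{def: defect}). The example of \cite{Camacho26} has $\delta=1$. Our main construction (Theorem \ref{thm: universal}) shows that the modulus of a system of defect $\delta\ge1$ can express whether an arbitrary arithmetic circuit in $\delta-1$ nonnegative variables takes a positive value. We complement it with algorithms. For the Euclidean norm, and rational data where running time is concerned, the outcome is as follows.
\begin{enumerate}[label=(\roman*)]
\item Let $m-n$ be bounded above, so that for each fixed defect the linear formula can be evaluated in polynomial time. Computing the modulus is polynomial for $\delta=0$, equivalent to $\PosSLP$ for $\delta=1$, and NP-hard for each $\delta\ge2$. With no bound on $\delta$, the threshold problem is $\exists\R$-complete (Theorem \ref{thm: defect}).
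\item For $\delta=1$, the filter of \cite{Camacho26} amounts to linear sign tests in the Hessian entries. The worst-case degree needed by an exact family of polynomial sign tests lies between $2^{\lfloor n/2\rfloor-1}$ and $2^n$, however many tests are allowed. This uses no complexity hypothesis (Theorem \ref{thm: degree}).
\item On inputs of length $L$, the linear formula costs $2^mL^{O(1)}$. The quadratic case can be solved in time $L^{O(m)}$, and under the Exponential Time Hypothesis the exponent must grow linearly with $m$ (Theorem \ref{thm: constraints}). Under that hypothesis, then, no maximum over index sets with a polynomial-time test for each set is exact.
\end{enumerate}

We know of no earlier results of this kind for the calmness modulus of convex quadratic systems. The complexity of error bounds for linear systems is studied in \cite{Wei25}. Related hardness results are those of Murty and Kabadi \cite{Murty87} for local optimality in nonconvex programs, and of Tarasov and Vyalyi \cite{Tarasov08}, who reduce circuit evaluation to semidefinite feasibility. Our construction builds on the observation that curvature can expose a constraint with a short gradient; see \cite[Remark 3.6]{Canovas16} and \cite[Example 3.2]{LMY18}. Other borrowed techniques are credited where they are used.

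Section \ref{sec: preliminaries} fixes the notation and collects known facts. Section \ref{sec: main} proves the exact formula for $\delta\le1$, the circuit construction and the three results above, and ends with the example. Section \ref{sec: conclusion} lists what remains open.

\section{Preliminaries}\label{sec: preliminaries}

Let $T$ be a set of $m\ge1$ indices, let $f_t\colon\R^n\to\R$ ($t\in T$) be convex and $\mathcal C^1$, and put
\[
\mathcal F(b)=\{x\in\R^n\colon f_t(x)\le b_t,\ t\in T\}.
\]
The variables carry the Euclidean norm and the parameters the maximum norm. After translating and discarding inactive constraints, the nominal pair is $(0,0)$ and $f_t(0)=0$ for all $t$. Write $a_t=\nabla f_t(0)$, $f=\max_tf_t$ and $F=\mathcal F(0)$. \emph{The Slater condition, $0\notin\conv\{a_t\colon t\in T\}$, is assumed throughout.} For $z$ with $f(z)=0$, the calmness modulus of $\mathcal F$ at $(0,z)$ is
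\[
\clm(z)=\limsup_{x\to z,\ f(x)>0}\frac{\dist(x,F)}{f(x)}.
\]
Our object is $\clm(0)$. For nonempty $D\subseteq T$ define
\[
Z_D=\{x\colon f_t(x)=f(x)>0\ \ \forall t\in D\},\qquad
\kappa_z(D)=\dist\big(0,\conv\{\nabla f_t(z)\colon t\in D\}\big)^{-1},
\]
and abbreviate $\kappa_0$ to $\kappa$. Note that $\kappa$ is nondecreasing under inclusion. We say that $D$ is \emph{attained at $z$} if $z$ is in the closure of $Z_D$. With $T(z)=\{t\colon f_t(z)=0\}$, let $\mathcal D(z)$ be the family of nonempty $D\subseteq T(z)$ for which the system
\begin{equation}\label{eq: D}
\nabla f_t(z)^\top d=1\quad(t\in D),\qquad \nabla f_t(z)^\top d<1\quad(t\in T(z)\setminus D)
\end{equation}
has a solution. Set $\kappa^{\rm lin}(z)=\max_{D\in\mathcal D(z)}\kappa_z(D)$.

\begin{theorem}\label{thm: known}
Let $f(z)=0$ and $C(z)=\{h\colon\nabla f_t(z)^\top h\le0,\ t\in T(z)\}$.
\begin{enumerate}[label=(\alph*)]
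\item \cite{Canovas16,LMY18} $\clm(z)=\max\{\kappa_z(D)\colon D\text{ is attained at }z\}$.
\item \cite{Canovas14} $\dist(h,C(z))\le\kappa^{\rm lin}(z)\max_{t\in T(z)}\nabla f_t(z)^\top h$ for all $h\notin C(z)$.
\item \cite{Eberhard17,LMY18} $\kappa^{\rm lin}(z)\le\clm(z)$.
\end{enumerate}
\end{theorem}

Part (a) is the formula by outer limits of subdifferentials, written for a finite maximum. Part (b) is the linear formula together with homogeneity.

As in \cite{Camacho26}, put $M(d)=\max_ta_t^\top d$ and $D(d)=\{t\colon a_t^\top d=M(d)\}$, and call a unit vector $d$ \emph{critical} if $M(d)=0$. For each critical $d$, the filter of that paper keeps the indices in $D(d)$ at which $d^\top\nabla^2f_t(0)d$ is largest, provided that this value is positive. By the \emph{second-order formula} we mean the maximum of $\kappa$ over these sets and $\mathcal D(0)$.

\begin{definition}\label{def: defect}
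The \emph{defect} of the system is the least integer $\delta\ge0$ such that every subfamily of $(a_t)_{t\in T}$ with at most $n-\delta$ members is linearly independent.
\end{definition}

A \emph{quadratic system} has $f_t(x)=a_t^\top x+x^\top H_tx$ with $H_t$ symmetric positive semidefinite. We call it \emph{well rounded} if every $H_t$ is diagonal and positive definite with condition number at most $3$. In algorithmic statements the data are rational, of total bit length $L$. Each $\kappa(D)^2$ is then rational and is computable in polynomial time by convex quadratic programming \cite{Kozlov80}. \emph{Computing the modulus} means computing the rational number $\clm(0)^2$. For a fixed rational $R>1$, the problem $\Gap_R$ asks only to distinguish $\clm(0)=1$ from $\clm(0)\ge R$.

A \emph{circuit} in the variables $\xi\in\R^r$ is a nonempty sequence of gates. Each gate is the sum, difference or product of two operands, and an operand is an earlier gate or a rational affine function of $\xi$. The circuit computes the polynomial at its last gate. We use three reference problems.
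\begin{itemize}
\item $\PosSLP$ asks whether a circuit with no variables, built from the constant $1$, computes a positive integer. It captures polynomial-time computation on binary inputs with exact unit-cost arithmetic, and the sum of square roots problem reduces to it \cite{Allender09}. No polynomial-time algorithm for it is known to us.
\item \textsc{Partition} asks, for positive integers $w_1,\dots,w_q$, whether $\sum_j\sigma_jw_j=0$ for some $\sigma\in\{\pm1\}^q$. It is NP-complete. Under the Exponential Time Hypothesis (ETH) there is $\alpha_0>0$ such that it cannot be solved in time $2^{\alpha_0q}$ times a polynomial in its input length. This follows from the sparsification lemma \cite{IPZ01} and the textbook reduction from 3-SAT, which uses linearly many integers.
\item $\exists\R$ is the class of problems that reduce in polynomial time to existential sentences over the reals. Solvability of a system of strict polynomial inequalities with integer coefficients is complete for it \cite{Schaefer17}.
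\end{itemize}

Finally, we need two facts from algebraic geometry.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F: bezout} Each irreducible component of the complex zero set of $n$ quadratic equations and any number of linear ones has degree at most $2^n$. Taking the closure of a linear projection does not increase the degree \cite{Heintz83}.
\item\label{F: qe} Consider a real prenex sentence with at most four quantifier blocks, of sizes $n_i$, whose matrix is a Boolean formula of size $O(k)$ in $k$ sign conditions. If the polynomials have degree at most $e\ge2$ and integer coefficients of bit length at most $b$, it can be decided in time $b^{O(1)}(ke)^{O(\prod n_i)}$. If such a formula has one free variable, it has a quantifier-free equivalent whose coefficients have bit length bounded in the same way \cite{Renegar92}.
\end{enumerate}

\section{Main results}\label{sec: main}

\subsection{An exact formula for defect at most one}

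Suppose that $\delta=1$ and that the $f_t$ are analytic. Let $B\subseteq T$ have $n-1$ elements, and let $d\neq0$ be orthogonal to $a_t$ for all $t\in B$. The map $x\mapsto\big(d^\top x,(f_t(x))_{t\in B}\big)$ is an analytic chart at the origin. Hence the equations
\begin{equation}\label{eq: chart}
d^\top x=\tau,\qquad f_t(x)=s\quad(t\in B)
\end{equation}
have a unique small solution $x_{B,d}(\tau,s)$ for small $(\tau,s)$. For $t\in T$ put
\[
\varphi_t(\tau,s)=f_t\big(x_{B,d}(\tau,s)\big)-s=\sum_{i,k}c_{ik}\tau^is^k.
\]
The \emph{leading term} of a nonzero series is its nonzero term with least $k$ and, among those, least $i$.

\begin{definition}\label{def: admissible}
The set $B$ is \emph{admissible} if, for one of the two orientations of $d$, every $\varphi_t$ is zero or has a negative leading coefficient. The family of admissible sets is denoted by $\mathcal B$.
\end{definition}

\begin{theorem}\label{thm: formula}
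Let the $f_t$ be convex and $\mathcal C^1$, and let the Slater condition hold.
\begin{enumerate}[label=(\alph*)]
\item If $\delta=0$, then $\clm(0)=\kappa^{\rm lin}(0)$.
\item If $\delta=1$ and the $f_t$ are analytic, then $\clm(0)=\max\{\kappa(D)\colon D\in\mathcal D(0)\cup\mathcal B\}$.
\end{enumerate}
\end{theorem}

Part (a) is a simple consequence of the first-order theory. In (b), the passage to nearby boundary points is a standard device; see \cite{Li97,LMY18}.

\begin{proof}
We first observe that
\begin{equation}\label{eq: independent}
\text{if $d$ is critical and $(a_t)_{t\in D(d)}$ is linearly independent, then }D(d)\in\mathcal D(0).
\end{equation}
Indeed, choose $w$ with $a_t^\top w=1$ on $D(d)$. Then $w+Kd$ solves \eqref{eq: D} for large $K$.

(a) Let $x^j\in Z_D$ tend to $0$ with $x^j/\|x^j\|\to d$. Then $M(d)\ge0$ and $D\subseteq D(d)$. If $M(d)>0$, rescaling $d$ shows that $D(d)\in\mathcal D(0)$. If $M(d)=0$, the gradients indexed by $D(d)$ lie in $d^\perp$. As $\delta=0$, there are fewer than $n$ of them and \eqref{eq: independent} applies. Thus $\kappa(D)\le\kappa^{\rm lin}(0)$, and Theorem \ref{thm: known} gives the result.

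(b) A nonzero $\varphi_t$ can be written as $s^k\psi(\tau,s)$ with $\psi(\cdot,0)\not\equiv0$. There are finitely many triples $(B,d,t)$ with $\|d\|=1$. So some $\tau_0>0$ has the following property.
\begin{itemize}
\item[$(\ast)$] For each $\tau'\in(0,\tau_0)$, all the nonzero series $\varphi_t$ have the signs of their leading coefficients at every $(\tau,s)$ with $s>0$ that is close enough to $(\tau',0)$.
\end{itemize}
In particular, admissible sets are attained at $0$. With Theorem \ref{thm: known}, this proves the inequality ``$\ge$''. For the converse, assume $\clm(0)>\kappa^{\rm lin}(0)$.

\smallskip
\noindent\emph{Step 1: nearby boundary points.} Take $x^j\to0$ realizing the upper limit that defines $\clm(0)$, and let $z^j$ be the projection of $x^j$ onto $F$. By the Slater condition, $C(z^j)$ is the tangent cone to $F$ at $z^j$, and $x^j-z^j$ lies in its polar. Theorem \ref{thm: known}(b) and convexity give
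\[
\dist(x^j,F)=\dist\big(x^j-z^j,C(z^j)\big)\le\kappa^{\rm lin}(z^j)f(x^j).
\]
Hence $z^j\ne0$ for large $j$, and $\liminf_j\clm(z^j)\ge\clm(0)$. Along a subsequence, $z^j/\|z^j\|\to d$, and one set $D$ with $\kappa(D)\ge\clm(0)$ is attained at every $z^j$. The direction $d$ is critical and $D\subseteq I:=D(d)$. Since $\kappa(I)>\kappa^{\rm lin}(0)$, \eqref{eq: independent} yields $|I|\ge n$.

Pick $v^j\in Z_D$ and put $\tau_j=d^\top v^j$, $s_j=f(v^j)>0$. We take $v^j$ so close to $z^j$ that $v^j=\tau_jd+o(\tau_j)$ and that the conclusion of $(\ast)$, with $\tau'=d^\top z^j$, holds at $(\tau_j,s_j)$. These pairs stay fixed from now on.

\smallskip
\noindent\emph{Step 2: enlarging the active set.} Consider all sequences $v^j$, defined along a subsequence of the indices, such that
\[
d^\top v^j=\tau_j,\qquad f(v^j)=s_j,\qquad v^j=\tau_jd+o(\tau_j),
\]
and such that $J=\{t\colon f_t(v^j)=s_j\}$ is independent of $j$ and contains $D$. Choose one with $|J|$ largest. For $t\notin I$ we have $f_t(v^j)<0$ eventually, and for $t\in I$ we have $f_t(v^j)=o(\tau_j)$. Thus $J\subseteq I$ and $s_j=o(\tau_j)$.

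We claim that $|J|\ge n-1$. Otherwise choose $B$ with $J\subsetneq B\subseteq I$ and $|B|=n-1$. Move from $v^j$ to $x_{B,d}(\tau_j,s_j)$ along the path that is a segment in the chart of $(B,d)$. This path has length $o(\tau_j)$, and both $d^\top x$ and the $f_t$ with $t\in J$ are constant on it. Stop when a function $f_t$ with $t\notin J$ first reaches $s_j$, which happens at the endpoint at the latest. A subsequence of the stopping points contradicts the choice of $J$.

\smallskip
\noindent\emph{Step 3: an admissible set.} The polytope $\conv\{a_t\colon t\in J\}\subset d^\perp$ misses the origin. Its point of least norm therefore lies in a face of dimension at most $n-2$. By Carath\'eodory's theorem, some $B\subseteq J$ with $|B|=n-1$ has $\kappa(B)=\kappa(J)\ge\clm(0)$. Now $v^j=x_{B,d}(\tau_j,s_j)$, so $\varphi_t(\tau_j,s_j)\le0$ for all $t$. By the choice of $(\tau_j,s_j)$, the set $B$ is admissible.
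\end{proof}

For quadratic systems, admissibility is a finite test. The use of Newton's iteration with a $\PosSLP$ oracle in part (c) below follows \cite{Allender09}.

\begin{lemma}\label{lem: series}
Consider a quadratic system with $\delta=1$, fix $(B,d,t)$, and put $N=2^n$.
\begin{enumerate}[label=(\alph*)]
\item If $\varphi_t\ne0$, its leading monomial $\tau^is^k$ satisfies $i+k\le N$.
\item For fixed gradients, $c_{ik}$ is a homogeneous polynomial of degree $i+k-1$ in the entries of the matrices $(H_{t'})_{t'\in T}$, or is zero.
\item For rational data and rational $d$, one can decide in polynomial time, with one query to $\PosSLP$, whether $\varphi_t$ has a positive leading coefficient.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Add the equation $y=f_t(x)-s$ to \eqref{eq: chart}. Near the origin, the complex solution set is a smooth surface parametrized by $(\tau,s)$. Project the irreducible component that contains it to the coordinates $(\tau,s,y)$. By \ref{F: bezout}, we obtain an irreducible polynomial $P$ of degree at most $N$ with $P(\tau,s,\varphi_t)=0$. Since $\varphi_t\neq0$, the polynomial $P$ is not a multiple of $y$. So $P(\tau,s,0)$ is nonzero, and it is divisible by $\varphi_t$ in $\mathbb C[[\tau,s]]$. Leading monomials multiply, which proves (a).

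(b) Solving \eqref{eq: chart} degree by degree shows that $c_{ik}$ is a polynomial in these entries. Multiplying all the matrices by $\lambda$ replaces $\varphi_t(\tau,s)$ by $\lambda^{-1}\varphi_t(\lambda\tau,\lambda s)$.

(c) Substitute $s=\tau^{2N}$. If $\varphi_t\neq0$, then by (a) its leading term becomes the unique term of lowest order, and this order is at most $2N^2$. Write \eqref{eq: chart} as $E(x)=0$, with coefficients in $\mathbb Q[\tau]$. Starting from $x_0=0$ and $W_0=E'(0)^{-1}$, iterate
\[
x_{j+1}=x_j-W_jE(x_j),\qquad W_{j+1}=W_j\big(2I-E'(x_{j+1})W_j\big).
\]
By induction, $E(x_j)\equiv0$ and $E'(x_j)W_j\equiv I$ modulo $\tau^{2^j}$. So $x_j$ agrees with $x_{B,d}(\tau,\tau^{2N})$ modulo $\tau^{2^j}$. Take $j=2n+3$, so that $2^j=8N^2$. The lowest nonzero coefficient of
\[
\Pi(\tau)=f_t(x_j)-\tau^{2N}-\tau^{4N^2}
\]
is the leading coefficient of $\varphi_t$ if $\varphi_t\ne0$, and is $-1$ otherwise.

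The iteration and repeated squaring give a circuit of polynomial size for $\Pi$. Carry numerators and positive integer denominators separately. This yields a circuit with polynomially many gates, say $S$, built from $1$ and $\tau$, for a positive multiple of $\Pi$ in $\mathbb Z[\tau]$. By induction, the absolute values of its coefficients sum to at most $2^{2^S}$. Its sign at $\tau=2^{-2^{S+1}}$ is therefore that of its lowest nonzero coefficient. Carrying numerators and denominators once more turns this evaluation into an instance of $\PosSLP$.
\end{proof}

\subsection{Arithmetic circuits as calmness moduli}

We now show that Definition \ref{def: admissible} hides an arbitrary computation. Let $p,k\ge1$, $u\in\R^k$ and $y\in\R^p$. Let $Q_j(u,y_1,\dots,y_{j-1})$, for $j=1,\dots,p$, and $G(y)$ be diagonal quadratic forms whose coefficients have absolute value at most $\Gamma$, where $\Gamma\ge1$. The triangular equations $y_j=Q_j$ define a polynomial map $y(u)$ with $y(0)=0$. Put $g(u)=G(y(u))$.

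Given $R>1$, set $\eta=1/(4\Gamma)$ and $\theta=1/(2R)$. On $x=(\zeta,y,u)\in\R^{1+p+k}$ define the $p+2$ constraints
\begin{equation}\label{eq: system}
f_0=\zeta+\|x\|^2,\qquad f_j=f_0+\eta\,(y_j-Q_j)\quad(1\le j\le p),\qquad f_*=\theta\,(\bar f+\eta G),
\end{equation}
where $\bar f$ is the arithmetic mean of $f_0,\dots,f_p$.

\begin{lemma}\label{lem: transfer}
System \eqref{eq: system} satisfies the Slater condition, is well rounded and has defect $k$. If $g\le0$ near $0$, then $\clm(0)=1$. Otherwise $\clm(0)\ge R$. In both cases, $\kappa^{\rm lin}(0)$ and the second-order formula equal $1$.
\end{lemma}

\begin{proof}
The quadratic parts of $f_0,\dots,f_p$ and $f_*/\theta$ are diagonal, with entries in $[1/2,3/2]$. The gradients are $a_0=e_\zeta$, $a_j=e_\zeta+\eta e_{y_j}$ and $a_*=\theta\bar a$, where $\bar a$ is the mean of $a_0,\dots,a_p$. They have positive $\zeta$-components, so the Slater condition holds. Up to scaling they satisfy exactly one linear relation, which involves all of them. Hence $\delta=n-(p+1)=k$.

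If $*\notin D$, all points of $\conv\{a_t\colon t\in D\}$ have $\zeta$-component $1$, so $\kappa(D)\le1$. The direction $e_\zeta-\sum_je_{y_j}$ shows that $\{0\}\in\mathcal D(0)$, and $\kappa(\{0\})=1$. Moreover $\kappa(\{*\})=1/(\theta\|\bar a\|)\ge R$. By Theorem \ref{thm: known}, it remains to decide whether $\{*\}$ is attained at $0$.

Suppose that $g(u)>0$ for arbitrarily small $u$. Take $y=y(u)$, and let $\zeta$ be the small root of $f_0=0$. Then $f_0=\dots=f_p=0$ and $f_*=\theta\eta g(u)>0$. So $\{*\}$ is attained.

Suppose instead that $g\le0$ near $0$, and put $h_j=y_j-Q_j$. By back substitution, $y$ is a polynomial function of $(u,h)$, so $\|y-y(u)\|=O(\|h\|)$ near the origin. Since $\nabla G(0)=0$,
\begin{equation}\label{eq: G}
G(y)\le G(y)-G(y(u))\le\varepsilon(x)\|h\|,\qquad\text{where }\varepsilon(x)\to0\text{ as }x\to0.
\end{equation}
Assume that $f_*(x)=f(x)=s>0$. The numbers $w_j=s-f_j(x)$, for $0\le j\le p$, are nonnegative. If $\bar w$ is their mean, then $\eta|h_j|=|w_j-w_0|\le(p+1)\bar w$. For small $x$, \eqref{eq: G} gives $\eta G(y)\le\bar w$. Hence
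\[
s=\theta\big(s-\bar w+\eta G(y)\big)\le\theta s,
\]
which is impossible. So $\{*\}$ is not attained.

Finally, no member of $\mathcal D(0)$ contains $*$, because $a_*^\top d\le\theta$ for every solution of \eqref{eq: D}. If $d$ is critical and $*\in D(d)$, then $a_j^\top d=0$ for all $j$. Thus $D(d)=T$ and $d=(0,0,u)$. Along $d$, the second derivative of $f_*$ is $\theta$ times the mean of those of $f_0,\dots,f_p$, which are positive. The filter therefore discards $*$.
\end{proof}

\begin{theorem}\label{thm: universal}
Fix a rational $R>1$. From a circuit with $\ell$ gates that computes a polynomial $P$ in $r\ge0$ variables, one can construct in polynomial time a well-rounded quadratic system that satisfies the Slater condition and has
\[
m\le6\ell+2,\qquad n=m+r,\qquad\delta=r+1.
\]
Its modulus is at least $R$ if $P$ is positive somewhere on $\R^r_+$, and is $1$ otherwise.
\end{theorem}

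\begin{proof}
Let $u=(u_0,\dots,u_r)$, and write $\xi_i=u_i^2/u_0^2$ when $u_0\neq0$. To every operand and gate we attach a pair $(U,V)$ of diagonal quadratic forms in $(u,y)$. After the substitution $y=y(u)$, the form $V$ will be an even power of $u_0$, and $U/V$ will be the value of that operand or gate at $\xi$.

The affine function $\beta_0+\sum_i\beta_i\xi_i$ receives the pair $(\sum_{i=0}^r\beta_iu_i^2,\,u_0^2)$. For operands with pairs $(U,V)$ and $(U',V')$, the sum or difference requires $(UV'\pm U'V,\,VV')$, and the product requires $(UU',\,VV')$. To express a product of two diagonal forms $Q,Q'$ as a diagonal form, introduce two new variables
\[
y_j=\tfrac12(Q+Q'),\qquad y_{j+1}=\tfrac12(Q-Q'),
\]
and replace $QQ'$ by $y_j^2-y_{j+1}^2$. This takes $p\le6\ell$ variables in all.

Let $G$ be the first member of the pair of the last gate. It involves only $y$, and $g(u)=u_0^{2e}P(\xi)$ for some $e\ge1$ whenever $u_0\ne0$. If $P\le0$ on $\R^r_+$, then $g\le0$ everywhere by continuity. If $P(\xi)>0$ with $\xi\in\R_+^r$, then $g>0$ at all positive multiples of $(1,\sqrt{\xi_1},\dots,\sqrt{\xi_r})$. Apply Lemma \ref{lem: transfer} with $k=r+1$.
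\end{proof}

\subsection{The cost of an exact formula}

\begin{theorem}\label{thm: defect}
Fix an integer $c\ge0$ and a rational $R>1$. Consider rational convex quadratic systems that satisfy the Slater condition and have $m\le n+c$.
\begin{enumerate}[label=(\alph*)]
\item For $\delta=0$, the modulus can be computed in polynomial time.
\item For $\delta=1$, it can be computed in polynomial time with an oracle for $\PosSLP$. Conversely, $\PosSLP$ reduces to $\Gap_R$ on such systems.
\item For each fixed $\delta\ge2$, the problem $\Gap_R$ is NP-hard.
\item For unrestricted $\delta$, the problem $\Gap_R$ is $\exists\R$-hard. Deciding whether $\clm(0)>\rho$, for a given rational $\rho>0$, is in $\exists\R$, also without the bound on $m$.
\end{enumerate}
The hardness statements hold under polynomial-time many-one reductions, for well-rounded systems with $m\le n$.
\end{theorem}

For (c) we need the hardness of a sign problem for univariate circuits. Results of this type are known \cite{Perrucci07,Burgisser24}, and we include a short proof of the version used.

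\begin{proof}
(a) Let $r$ be the rank of the gradients. Since $r\ge\min\{m,n-\delta\}$, we have $m-r\le c+\delta$. The maximal members of $\mathcal D(0)$ are the active sets of the minimal faces of the polyhedron $\{d\colon a_t^\top d\le1,\ t\in T\}$. Each such face is determined by $r$ independent equations, so there are at most $\binom mr\le m^{c+\delta}$ candidates. Hence $\kappa^{\rm lin}(0)^2$ is computable in polynomial time for any fixed $\delta$. Now use Theorem \ref{thm: formula}(a).

(b) There are at most $m^{c+1}$ sets of $n-1$ indices. Test each one for admissibility by Lemma \ref{lem: series}(c), and apply Theorem \ref{thm: formula}(b). The converse is Theorem \ref{thm: universal} with no variables.

(c) Let $w_1,\dots,w_q$ be an instance of \textsc{Partition}, and put $K=8\sum_jw_j$. In one variable $\xi\ge0$ define
\[
\xi_1=\xi,\qquad\xi_{j+1}=K(\xi_j^2-1),\qquad P=1-\xi_{q+1}^2-4\Big(\sum_{j=1}^qw_j\xi_j\Big)^2.
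\]
This is a circuit with $O(q)$ gates. If $|\xi_{j+1}|\le2$, then $\big||\xi_j|-1\big|\le2/K$, and in particular $|\xi_j|\le2$. By backward induction, $|\xi_{q+1}|\le2$ implies
\[
\Big|\sum_{j=1}^qw_j\xi_j-\sum_{j=1}^qw_j\sigma_j\Big|\le\frac14,\qquad\text{where }\sigma_j=\operatorname{sign}\xi_j.
\]
So $P>0$ forces the integer $\sum_jw_j\sigma_j$ to vanish. Conversely, let $\sigma$ be a solution, with $\sigma_1=1$ after a global change of sign. Put $\xi_{q+1}=0$ and $\xi_j=\sigma_j\sqrt{1+\xi_{j+1}/K}$ for $j=q,\dots,1$. Then $\xi_1>0$ and $P\ge3/4$. Add $\delta-2$ unused variables and apply Theorem \ref{thm: universal}.

(d) A system $P_1(\xi)>0,\dots,P_q(\xi)>0$ is solvable if and only if
\[
\nu_0^2-\sum_{i=1}^q\big(P_i(\xi^+-\xi^-)-\nu_0-\nu_i\big)^2
\]
is positive for some nonnegative $\xi^+,\xi^-,\nu$. Indeed, positivity gives $P_i>\nu_i\ge0$, and for the converse we take $\nu_0=\min_iP_i$ and $\nu_i=P_i-\nu_0$. Theorem \ref{thm: universal} proves hardness.

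For membership, apply \ref{F: qe} to the set $\{\|x\|^2\colon x\in Z_D\}$. By Cauchy's bound on the roots of an integer polynomial, its infimum is either $0$ or greater than $\varepsilon=2^{-2^e}$, where $e=L^{O(1)}$ does not depend on $D$. By Theorem \ref{thm: known}(a), we have $\clm(0)>\rho$ if and only if there are $x$, $s>0$ and $\lambda$ in the unit simplex with
\[
\|x\|^2<\varepsilon,\qquad f_t(x)\le s,\quad\lambda_t\big(s-f_t(x)\big)=0\quad(t\in T),\qquad\rho^2\Big\|\sum_t\lambda_ta_t\Big\|^2<1.
\]
The number $\varepsilon$ is defined by $e$ squaring equations, so this sentence has polynomial length.
\end{proof}

\begin{remark}\label{rem: one line}
One might try to measure degeneracy by critical directions only. However, $\Gap_R$ remains $\exists\R$-hard when $(a_t)_{t\in D(d)}$ is dependent for just one pair $\pm d$ of critical directions. To see this, append a coordinate $v$ to $x$ in \eqref{eq: system}. Add the $k+1$ constraints $\bar f+\eta(l_i(u)-v^2)$, where the $l_i$ are the coordinates of $u$ and the negative of their sum. The two cases for the modulus in Lemma \ref{lem: transfer} are proved as before, with $v^2=\max_il_i(u)$ in the positive case. A dependent subfamily must now contain all of $a_0,\dots,a_p$ or all the new gradients. If it lies in $D(d)$ with $d$ critical, then $\bar a^\top d=0$. This forces the $\zeta$- and $y$-components of $d$ to vanish, and then the $u$-component as well. Thus $d=\pm e_v$.
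\end{remark}

The next result is unconditional. Once the gradients are fixed, the modulus takes finitely many values, and a formula only has to select one of them. Say that a family of gradients \emph{admits a formula of degree $N$} if there are finitely many real polynomials of degree at most $N$ in the entries of $(H_t)_{t\in T}$ whose signs determine $\clm(0)$ for all positive semidefinite $H_t$. Their number and their dependence on the gradients are unrestricted.

For $\delta=1$, the value of the second-order formula is determined by sign tests of degree one. Indeed, by \eqref{eq: independent} only finitely many critical directions matter, and along each of them the filter compares the numbers $d^\top H_td$.

\begin{theorem}\label{thm: degree}
Every family of gradients in $\R^n$ that satisfies the Slater condition and has $\delta=1$ admits a formula of degree $2^n$. For each $n\ge4$ and $R>1$, there is such a family, with $m=n$, that admits no formula of degree less than $2^{\lfloor n/2\rfloor-1}$. This remains true if the signs need only distinguish $\clm(0)=1$ from $\clm(0)\ge R$ on well-rounded systems.
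\end{theorem}

The lower bound combines repeated squaring, as in \cite[Example 1]{Kollar99}, with a degree argument in the manner of \cite{Cucker92}.

\begin{proof}
By Theorem \ref{thm: formula}(b) and Lemma \ref{lem: series}(a), the signs of the $c_{ik}$ with $i+k\le2^n$ determine the modulus. Lemma \ref{lem: series}(b) bounds their degrees.

For the lower bound, put $q=\lfloor n/2\rfloor-1$ and let $(\beta,\gamma)\in(0,1)^2$. Use Lemma \ref{lem: transfer} with $k=1$, $\Gamma=1$ and
\[
y_1=\beta u^2,\quad y'_1=u^2,\qquad y_{j+1}=y_j^2,\quad y'_{j+1}=(y'_j)^2\quad(1\le j<q),\qquad G=y_q^2-\gamma(y'_q)^2.
\]
If $n$ is odd, add one more variable with $Q=0$. The gradients do not depend on $(\beta,\gamma)$, the matrices $H_t$ are affine in $(\beta,\gamma)$, and $g(u)=(\beta^{2^q}-\gamma)u^{2^{q+1}}$. So the modulus is $1$ on one side of the curve $\gamma=\beta^{2^q}$ and at least $R$ on the other.

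Restrict the polynomials of a formula to this family, and discard those that become zero. If none of the others vanished identically on the curve, all signs would be constant near some point of the curve, which is impossible. Hence one of them is a nonzero multiple of $\gamma-\beta^{2^q}$.
\end{proof}

We finally drop the restriction on the defect and take the number of constraints as the parameter.

\begin{theorem}\label{thm: constraints}
Consider rational convex quadratic systems that satisfy the Slater condition.
\begin{enumerate}[label=(\alph*)]
\item The modulus can be computed in time $L^{O(m)}$.
\item Assume ETH. There is $\alpha>0$ such that, for every rational $R>1$ and every sufficiently large fixed $m$, no algorithm solves $\Gap_R$ in time $O(L^{\alpha m})$ on well-rounded systems with at most $m$ constraints.
\end{enumerate}
\end{theorem}

Feasibility of a fixed number of quadratic constraints is decidable in polynomial time by work of Barvinok \cite{Barvinok93} and of Grigoriev and Pasechnik \cite{Grigoriev05}. Part (a) adapts the perturbation and parametrization of \cite{Grigoriev05} to a closure question. The splitting into groups in (b) is as in \cite{Patrascu10}.

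\begin{proof}
(a) It suffices to decide, for each of the fewer than $2^m$ sets $D$, whether it is attained at $0$. Let $T=\{1,\dots,m\}$ and $\Delta=\operatorname{diag}(1,\dots,n)$. For $\lambda=(\lambda_0,\dots,\lambda_m)$ put
\[
\Phi_\varepsilon(x)=\Big(\|x\|^2,\big(f_t(x)+\varepsilon x^\top\Delta^tx\big)_{t\in T}\Big),\qquad H(\lambda,\varepsilon)=\lambda_0I+\sum_{t\in T}\lambda_t(H_t+\varepsilon\Delta^t).
\]
Consider the $\nu\in\mathbb C$ for which $\lambda_0I+\sum_t\lambda_t(\nu H_t+\Delta^t)$ has corank greater than $m$ for some $\lambda\in\mathbb P^m(\mathbb C)$. They form a Zariski closed set, because projective space is complete. This set omits $0$, since a nonzero polynomial of degree at most $m$ has at most $m$ roots. So it is finite. Taking $\nu=1/\varepsilon$, we see that for all small $\varepsilon>0$ and all $\lambda\ne0$ the matrix $H(\lambda,\varepsilon)$ has rank at least $n-m$.

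For such $\varepsilon$, every nonempty fibre of $\Phi_\varepsilon$ is compact and contains a maximizer of $x_1$. At that point,
\begin{equation}\label{eq: FJ}
2H(\lambda,\varepsilon)x+\sum_{t\in T}\lambda_ta_t=\mu e_1
\end{equation}
for some $(\mu,\lambda)\neq0$, and then $\lambda\ne0$. The symmetric matrix $H(\lambda,\varepsilon)$ has a nonsingular principal submatrix indexed by a possibly empty set $J$ with $|J|\ge n-m$. Solving the rows of \eqref{eq: FJ} in $J$ by Cramer's rule gives $x=X_J(w)$. Here $X_J$ is a rational map of degree $O(n)$ in the at most $2m+3$ variables $w=(\varepsilon,\mu,\lambda,(x_i)_{i\notin J})$.

We claim that $D$ is attained at $0$ if and only if, for some $J$,
\begin{equation}\label{eq: sentence}
\forall r>0\ \exists s>0\ \forall\gamma>0\ \exists w\colon\quad
\begin{cases}
x=X_J(w)\text{ is defined},\quad\|x\|^2\le r,\\
f_t(x)\le s+\gamma\ \ (t\in T),\quad f_t(x)\ge s-\gamma\ \ (t\in D).
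\end{cases}
\end{equation}
If \eqref{eq: sentence} holds, compactness gives for each $r$ a point of $Z_D$ with $\|x\|^2\le r$. Conversely, let $x^j\in Z_D$ tend to $0$, and take $s=f(x^j)$. The fibre of $\Phi_\varepsilon$ through $x^j$ contains a point $X_J(w)$. It has the same norm as $x^j$, and its values $f_t$ differ from those at $x^j$ by at most $\varepsilon n^m\|x^j\|^2$. For each $j$, one set $J$ occurs for arbitrarily small $\varepsilon$, and one of these sets occurs for infinitely many $j$. This proves the claim.

There are at most $(n+1)^m$ sets $J$. After denominators are cleared, \eqref{eq: sentence} involves $O(m)$ polynomials of degree $O(n)$. They can be expanded in time $L^{O(m)}$, and their coefficients have bit length $L^{O(1)}$. The quantifier blocks have sizes $1,1,1$ and at most $2m+3$. Now apply \ref{F: qe}.

(b) Take an instance of \textsc{Partition} with $q$ integers and length $\Lambda$, and split it into $k$ groups of at most $\lceil q/k\rceil$ integers. List the signed sums $w_{j1},w_{j2},\dots$ of group $j$. There are at most $N=2^{\lceil q/k\rceil}$ of them. We must decide whether one entry can be chosen from each list with total zero.

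Introduce variables $\xi_{ji}\ge0$, and free variables $v_j$ written as differences of nonnegative ones. Put
\[
A_j=\sum_i\xi_{ji},\qquad V_j=\sum_i\xi_{ji}(w_{ji}-v_j)^2,\qquad
P=1-4\Big(\sum_{j=1}^kv_j\Big)^2-\sum_{j=1}^k\big(4(A_j-1)^2+8k^2V_j\big).
\]
Expanding the square expresses $V_j$ through $v_j$ and three linear functions of $\xi$. Thus $P$ has a circuit with $O(k)$ gates. A choice with total zero gives a point where $P=1$. Conversely, $P>0$ implies $A_j>1/2$ and $V_j<1/(8k^2)$, so each $v_j$ is within $1/(2k)$ of an entry of list $j$. Since also $|\sum_jv_j|<1/2$, these integers have total zero.

Theorem \ref{thm: universal} gives a system with at most $C_0k$ constraints, where $C_0$ is an absolute constant. For fixed $k$, its length is $L\le N^2\Lambda^{O(1)}$, and it is built in time $N^{O(1)}\Lambda^{O(1)}$ with absolute exponents. Given a large $m$, choose $k=\lfloor m/C_0\rfloor\ge m/(2C_0)$ and $\alpha=\alpha_0/(4C_0)$. An algorithm with running time $O(L^{\alpha m})$ would then solve \textsc{Partition} in time $2^{\alpha_0q}\Lambda^{O(1)}$, contrary to ETH.
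\end{proof}

\subsection{Illustrative example}\label{sub: example}

For $\beta\in\{1,3/2\}$, consider in $\R^2$ the constraints
\[
f_1=x_1,\qquad f_2=\tfrac12x_1+2x_2^2,\qquad f_3=\tfrac13x_1+\beta x_2^2,\qquad f_4=x_1+x_2.
\]
The case $\beta=1$ is the example of \cite{Camacho26}. The Slater condition holds, $\delta=1$ and $\kappa^{\rm lin}(0)=1$. The only critical direction that involves $f_2$ or $f_3$ is $d=(0,-1)^\top$, with $D(d)=\{1,2,3\}$. The second derivatives along it are $0$, $4$ and $2\beta$. For both values of $\beta$, the filter keeps $\{2\}$ and the second-order formula returns $2$. (This is how the filter is applied in that example. Read literally, \cite[Definition 3.4]{Camacho26} keeps no set, and the value is $1$.)

Now test $B=\{3\}$ by Definition \ref{def: admissible}. Equations \eqref{eq: chart} give $x_{B,d}=(3s-3\beta\tau^2,-\tau)^\top$, and so
\[
\varphi_1=-3\beta\tau^2+2s,\qquad\varphi_2=\big(2-\tfrac32\beta\big)\tau^2+\tfrac12s,\qquad\varphi_4=-\tau-3\beta\tau^2+2s.
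\]
For $\beta=1$, the leading coefficient of $\varphi_2$ is positive for both orientations, and $\{3\}$ is rejected. For $\beta=3/2$, all three leading coefficients are negative. Since $\kappa(\{3\})=\kappa(T)=3$, we obtain $\clm(0)=3$. Directly, on the parabola $x=(-4\tau^2,-\tau)^\top$ with $\tau>0$, the only violated constraint is $f_3=\tau^2/6$. The proof of \cite[Theorem 3.5]{Camacho26} follows straight rays and misses these points.

\section{Conclusion}\label{sec: conclusion}

For convex quadratic systems with a Slater point, the linear formula is exact when the gradients are in general position. At defect one there is still an explicit formula, but the modulus can encode the sign of any integer given by a circuit, and exact sign tests can require exponential degree. At defect two, approximating the modulus is NP-hard even when the gradients satisfy a single linear relation. We have not determined the exact complexity for fixed $\delta\ge2$, nor closed the gap between the exponents $n/2$ and $n$ in Theorem \ref{thm: degree}.

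\end{document}
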